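\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\begin{document}
\title{The Fraction of Random Quadratic Systems That Matrix--Vector Methods Leave Unsolved}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reweighted amplitude flow and related methods aim to solve almost all systems
$\psi_i=|\langle a_i,x\rangle|$, $1\le i\le m$, where $x\in\R^n$ and the $a_i$ are real Gaussian vectors.
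Their guarantees exclude a fraction $e^{-cm}$ of the systems, for a numerical constant $c$.
We determine how far this fraction can be reduced by randomized algorithms that access the sensing matrix
through matrix--vector products. Put $\delta=m/n$. For $n\le m\le cn^2/\log n$, every such algorithm with at most
$cn/(\delta\log 2\delta)$ adaptive products leaves a fraction at least $(cn/m)^{m/2}$ unsolved,
however much it computes between products. Conversely, for $m\ge Cn$, an iteratively reweighted procedure with
$\delta^{O(1)}(\log^2n+\log(1/\epsilon))$ products reaches relative error $\epsilon$ on all but a fraction
$(Cn/m)^{m/2}$. For fixed accuracy and any budget between these two, the best exponent per equation is therefore
$\frac12\log(m/n)+O(1)$. The same analysis lowers the failure probability of PhaseLift for a fixed signal from
$e^{-cm}$ to $(Cn/m)^{m/2}$. In contrast, a single spectral initialization with nonnegative weights misses relative
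error $1/10$ with probability at least $0.49^m$.
\end{abstract}

\section{Introduction}

Consider recovering $x\in\R^n$, up to sign, from the equations
\begin{equation}\label{eq:sys}
\psi_i=|\langle a_i,x\rangle|,\qquad 1\le i\le m,
\end{equation}
where the rows $a_i\sim\cN(0,I_n)$ of $A\in\R^{m\times n}$ are independent. This is the real Gaussian model of
phase retrieval. When $m\ge2n-1$, the solution is unique with probability one \cite{bce}.
Wang, Giannakis, Saad, and Chen \cite{raf} proposed reweighted amplitude flow (RAF) as a fast way to solve
\emph{almost all} such systems. Their main theorem states a failure probability of $c_3e^{-c_2m}$, and their
experiments show that well-chosen weights push the success rate towards $100\%$.

How close to \emph{all} can one get in this way? Whatever its weights, a power iteration or a gradient iteration
touches $A$ only through one product with $A$ and one with $A^\top$. We therefore allow arbitrary adaptive products,
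and ask for the smallest fraction of systems that can be left unsolved. With $n$ products and unlimited computation
the fraction is zero, since one can read $A$ and try all signs. The question concerns smaller budgets.

As for notation, $\delta:=m/n$, $\eta:=\delta^{-1/2}$, and $\dist(z,x):=\min\|z\pm x\|$.
We always assume $m\ge n\ge2$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.
Squares, signs, and products $u\circ h$ of vectors are entrywise, with $\sign0=0$.
The vector $\diag X$ is the diagonal of $X$, and $\Diag(\omega)$ is the diagonal matrix formed from $\omega$.
The orthogonal projections onto a subspace $V$ and its complement are $P_V$ and $P_V^\perp$.
The density of $\cN(0,\Sigma)$ is $\varphi(\cdot\,;\Sigma)$.
The letters $c,C$ denote positive absolute constants that may change between occurrences.

\subsection{Prior contributions}

For $m\ge Cn$, a failure probability $O(e^{-cm})$ was proved for the semidefinite relaxation PhaseLift
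\cite{csv,dh} by Cand\`es and Li \cite{cl}, whose result is also uniform in $x$. For a fixed signal, the same
probability was obtained for truncated Wirtinger flow \cite{twf} and truncated amplitude flow \cite{taf}.
In these statements the exponent per equation does not grow with $m/n$. We know of no earlier guarantee for such
methods in which it does, and of no earlier converse that limits its growth.

Other work locates the sampling ratio at which \emph{typical} systems become solvable. Mondelli and Montanari
\cite{mm} found the threshold for weak recovery, and sharp thresholds for randomly initialized message passing appear
in \cite{csx}. Celentano, Montanari, and Wu \cite{cmw} proved error lower bounds for first-order methods with a fixed
number of separable iterations. These results do not measure the exceptional systems above the thresholds.
Lattice methods \cite{ahss,szb} work with $m=n+1$, but they read all of $A$ to high precision and so fall outside our
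budget.

Our hard systems have nearly equal amplitudes. With exactly equal amplitudes, \eqref{eq:sys} is the problem of finding
a sign vector planted in a random subspace, for which low-degree and spectral lower bounds are known \cite{ddw,mw}.
Bounding the overlap of adaptive queries with a planted direction through truncated likelihoods is an idea of
Simchowitz, El Alaoui, and Recht \cite{ser}, who treated spiked Wigner matrices. Our algorithm combines matrix
multiplicative weights with random sketches, as in Arora and Kale \cite{ak}, and a Polyak-type subgradient method, as
used for phase retrieval in \cite{ddp}. One covering lemma uses Maurey's empirical method \cite{pisier}.

\subsection{This work}

We show that the smallest unsolved fraction is
\[
(n/m)^{m/2}\,e^{\pm O(m)}
\]
over a wide range of budgets. For a fixed, sufficiently large $\delta$ and fixed accuracy, this range runs from order
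$\log^2n$ products to a small multiple of $n$. A system counts as solved if the algorithm succeeds on it with
probability at least $1/2$ over its own random choices.

The lower bound comes from systems whose squared amplitudes all lie within $c\sqrt{n/m}$ of one. They have
probability at least $(cn/m)^{m/2}$, and we prove that few products reveal almost nothing about their solutions, even
though the equations are noiseless. The upper bound says that no other obstacle is more likely, up to $e^{O(m)}$.
At this level of probability the usual concentration estimates are unavailable. For instance, $A$ may be badly
conditioned, or a vector far from $\pm x$ may nearly fit the data. We replace those estimates by a volume bound that
holds for every subspace. The bound is attained by a procedure with two stages.
\begin{enumerate}
\item[\textbf{S1)}] \textbf{Iteratively reweighted initialization:} repeatedly update signed weights in the matrix
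$\sum_i\omega_ia_ia_i^\top$.
\item[\textbf{S2)}] \textbf{Reweighted refinement:} take subgradient steps on the larger half of the amplitudes.
\end{enumerate}

Section~\ref{sec:alg} describes the procedure, and Section~\ref{sec:main} states the results.
Section~\ref{sec:proof} contains the proofs, with four supporting lemmas proved in the Appendix.

\section{Algorithm: Reweighting in Both Stages}\label{sec:alg}

\subsection{Iteratively reweighted initialization}

RAF starts from a principal eigenvector of $\sum_i\omega_ia_ia_i^\top$, with nonnegative weights chosen once.
Proposition~\ref{prop:one} below shows that one atypical direction of $A$ defeats every such choice.
We let the weights respond to such directions. For $X\succeq0$ with $AXA^\top\ne0$, define the probability vectors
\[
p(X):=\frac{\diag(AXA^\top)}{\tr(AXA^\top)},\qquad \bar p:=\frac{\psi^2}{\|\psi\|^2}=p(xx^\top).
\]
Each round samples candidates from an exponential of the weighted matrix, and raises the weight of equation $i$ if
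the candidates give it a smaller share of the energy than $\bar p_i$. The weights are then centered so that
$\sum_i\omega_i\psi_i^2=0$.

\subsection{Reweighted refinement}

Let $\cS$ index the $\lceil m/2\rceil$ largest amplitudes, and put
\[
f(z):=\sum_{i\in\cS}\big||a_i^\top z|-\psi_i\big|,\qquad
g(z):=\sum_{i\in\cS}\sign(|a_i^\top z|-\psi_i)\sign(a_i^\top z)\,a_i .
\]
Thus $g$ is the amplitude-flow gradient with each retained equation weighted by the reciprocal of its absolute
residual. The complete procedure is Algorithm~\ref{alg}. Its parameters are chosen to keep the proofs short and are
not meant for numerical use.

\begin{algorithm}[h]
\caption{Amplitude flow with an iteratively reweighted initialization}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\psi$, products with $A$ and $A^\top$, and an accuracy $\epsilon$. Set $\mu=\delta^{-19}$,
$N=\lceil\mu^{-2}\log n\rceil$, $k=\lceil\mu^{-2}\rceil$, $\ell=\lceil10\mu N\rceil$, and $\omega^1=0\in\R^m$.
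\STATE \textbf{For} $t=1,\dots,N$, define the following matrices without forming them:
\[
M_t=\frac{A^\top\Diag(\omega^t)A}{2\delta^2m},\qquad E_t=\sum_{j=0}^{\ell}\frac{(\mu M_t/2)^j}{j!}.
\]
Draw fresh $\xi_1,\dots,\xi_k\sim\cN(0,I_n)$, and compute
\[
\hat p^t=p\Big(\sum_{l=1}^kE_t\xi_l\xi_l^\top E_t\Big),\qquad s^t=\sign(\bar p-\hat p^t),\qquad
\omega^{t+1}=\omega^t+s^t-\langle s^t,\bar p\rangle\mathbf 1 .
\]
\STATE \textbf{Initialize} $z^0=\|\psi\|\,E_\tau\xi/\|AE_\tau\xi\|$, with fresh $\xi\sim\cN(0,I_n)$ and $\tau$
uniform on $\{1,\dots,N\}$.
\STATE \textbf{Repeat} $z\leftarrow z-f(z)g(z)/(2\delta^2m^2)$, starting at $z^0$, for
$\lceil32\delta^4\log(1/\epsilon)\rceil$ iterations.
\STATE \textbf{Output:} $z$.
\end{algorithmic}
\end{algorithm}

\section{Main Results}\label{sec:main}

A \emph{$T$-product algorithm} receives $\psi$, requests at most $T$ exact products $Av$ or $A^\top w$, and outputs
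$z\in\R^n$. The requests and the output are arbitrary Borel functions of $\psi$, the earlier answers, and an
independent random seed. The algorithm \emph{solves} the system $(A,|Ax|)$ \emph{to accuracy $\epsilon$} if
$\dist(z,x)\le\epsilon\|x\|$ with probability at least $1/2$ over the seed. This model contains RAF with power or
Lanczos initialization. It also contains all variants whose weights, step sizes, momentum, or restarts are computed
from $\psi$ and earlier products.

\begin{theorem}[Lower bound]\label{thm:low}
There is an absolute constant $c_1>0$ with the following property. Suppose that
\[
n\le m\le\frac{c_1n^2}{\log n},\qquad T\le\frac{c_1n}{\delta\log2\delta},
\]
and let $x\sim\cN(0,I_n/n)$ be independent of $A$. For every $T$-product algorithm, the systems that it does not solve
to accuracy $1/2$ have probability at least $(c_1n/m)^{m/2}$.
\end{theorem}

\begin{theorem}[Matching recovery guarantee]\label{thm:up}
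There is an absolute constant $C_1$ with the following property. Let $m\ge C_1n$ and fix $x\ne0$. With probability at
least $1-(C_1n/m)^{m/2}$ over $A$:
\begin{enumerate}
\item[i)] $xx^\top$ is the only $X\succeq0$ with $a_i^\top Xa_i=\psi_i^2$ for all $i$;
\item[ii)] for every $\epsilon\in(0,1/2]$, Algorithm~\ref{alg} solves the system to accuracy $\epsilon$.
\end{enumerate}
The algorithm uses at most $C_1(\delta^{95}\log^2n+\delta^4\log(1/\epsilon))$ products, and $O(m)$ further arithmetic
operations and random draws per product.
\end{theorem}

Averaging Theorem~\ref{thm:up} over $x$ gives the following.

\begin{corollary}[Optimal exponent]\label{cor}
For $x\sim\cN(0,I_n/n)$, let $U(T)$ be the infimum, over $T$-product algorithms, of the probability of the systems not
solved to accuracy $1/10$. If $Cn\le m\le cn^2/\log n$ and $C\delta^{95}\log^2n\le T\le cn/(\delta\log2\delta)$, then
\[
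\Big|\frac1m\log\frac1{U(T)}-\frac12\log\frac mn\Big|\le C .
\]
\end{corollary}

For large $n$, the range of $T$ is nonempty whenever $m\le n^{1.01}$. For fixed $\delta$, Algorithm~\ref{alg} runs in
time $O(mn(\log^2n+\log(1/\epsilon)))$, and raising the budget to a small multiple of $n$ products improves the
exponent by at most an absolute constant. Theorem~\ref{thm:low} also applies at $m=2n-1$. There it shows that $cn$
products leave at least a fraction $e^{-Cn}$ unsolved, although almost every system has a unique solution.

The next statement shows that the initialization of \cite{raf} cannot be tuned to attain the optimal exponent.

\begin{proposition}[Weights chosen once]\label{prop:one}
Fix a unit vector $x$, and let $\tilde z$ be a unit principal eigenvector of $Y=\sum_i\omega_ia_ia_i^\top$.
\begin{enumerate}
\item[i)] With probability at least $0.49^m$, for every nonzero $\omega\ge0$, every multiple $z$ of $\tilde z$ has
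$\dist(z,x)>1/10$.
\item[ii)] Fix $\gamma>0$. Let $\omega_i=\psi_i^\gamma$ on a set containing the index of the largest amplitude, and
$\omega_i=0$ elsewhere. If $n\to\infty$ with $m/n$ bounded, then $\langle\tilde z,x\rangle\to0$ in probability.
\end{enumerate}
\end{proposition}

Theorem~1 of \cite{raf} includes the bound $\dist(z^0,x)\le\|x\|/10$. By i), its constant $c_2$ cannot reach $0.72$
with any nonnegative weights. By ii), that theorem also needs a correction when $\gamma>0$; the proof of Lemma~2 there
treats the weighted rows as subgaussian, which they are not. This effect, noted for $\gamma=2$ in \cite{twf}, grows
only like $(\log m)^{\gamma/2}$, so it does not conflict with the experiments in \cite{raf}.

\section{Proofs}\label{sec:proof}

We use three standard facts. An $m\times n$ standard Gaussian matrix $G$ satisfies
$\Prob(\|G\|>\sqrt m+\sqrt n+t)\le e^{-t^2/2}$. A ball or sphere of radius $r$ in $\R^n$ has a net of mesh $\rho$ with
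at most $(1+2r/\rho)^n$ points. Both facts are in \cite{ver}. The third is \emph{Gaussian conditioning}
(see, e.g., \cite{bm}). Suppose that products $Gv$ and $G^\top w$ are requested adaptively, and that the requested
vectors span $V$ and $W$. Given the answers, $P_W^\perp GP_V^\perp$ is then distributed as
$P_W^\perp\tilde GP_V^\perp$, where $\tilde G$ is a fresh copy of $G$.

\subsection{Weights chosen once: proof of Proposition~\ref{prop:one}}

Since $Y\succeq0$, we have $\|Y\|\langle\tilde z,x\rangle^2\le x^\top Yx$. For i), fix a unit vector $v\perp x$.
The event that $|a_i^\top v|\ge1.01\psi_i$ for all $i$ has probability
$(\frac2\pi\arctan\frac1{1.01})^m\ge0.49^m$. On it, $\|Y\|\ge v^\top Yv\ge1.02\,x^\top Yx$, so
$\dist^2(z,x)\ge1-1/1.02>0.01$.

For ii), the index $j$ of the largest amplitude is independent of the components of the rows orthogonal to $x$.
With probability tending to one, therefore, $\|Y\|\ge\psi_j^\gamma\|a_j\|^2\ge(\log m)^{\gamma/2}n/2$, while
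$x^\top Yx\le\sum_i\psi_i^{2+\gamma}=O(m)$. \qed

\subsection{Nearly flat systems: proof of Theorem~\ref{thm:low}}

We first fix a small absolute constant $c_0\le0.01$, and then take $c_1$ small in terms of $c_0$. In this subsection
and its lemmas, $c$ and $C$ depend on neither. The hypotheses imply that $n$ is large, that $T\le n/100$, and that
$n^2/m\ge c_1^{-1}\log n$. Put $q:=c_0/\delta$ and
\[
\cF:=\Big\{u\in\R^m:\ \max_i|u_i^2-1|\le c_0\eta,\quad\big|\|u\|^2-m\big|\le c_0\sqrt n\Big\}.
\]
We will show that every deterministic $T$-product algorithm obeys
\begin{equation}\label{eq:goal}
\Prob\big(u\in\cF,\ \dist(z,x)\ge0.9\|x\|\big)\ge0.9\,\Prob(u\in\cF),\qquad u=Ax .
\end{equation}
Averaging over the seed extends \eqref{eq:goal} to randomized algorithms. By Markov's inequality, the solved systems
then have conditional probability at most $0.2$ given $u\in\cF$. The theorem follows from the bound on
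$\Prob(u\in\cF)$ in Lemma~\ref{lem:flat} below.

\emph{Adding vanishing noise.} By inserting idle requests, assume that the algorithm makes $2T$ requests that
alternate between $A$ and $A^\top$. By the theorems of Lusin and Tietze, each of its finitely many Borel maps agrees
with a continuous map outside a set of arbitrarily small probability under the law of its argument. It thus suffices
to prove \eqref{eq:goal} for algorithms made of continuous maps.

Give such an algorithm the input $|u|$, where now
\[
u=Ax+\sigma\zeta,\qquad \zeta\sim\cN(0,I_m)\text{ independent of }(A,x),\qquad 0<\sigma\le1/m .
\]
As $\sigma\to0$, its output converges pointwise to the noiseless output. The event on the left of \eqref{eq:goal} is
closed in $(u,z,x)$, and $\partial\cF$ is a null set. By Fatou's lemma, it suffices to prove \eqref{eq:goal} in the
noisy model for all sufficiently small $\sigma>0$.

\begin{lemma}\label{lem:flat}
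Let $0\le\sigma\le1/m$ and $\varphi_*(u):=\max_{s>0}\varphi(u;sI)$. Then
\[
\Prob(u\in\cF)\ge\frac c{\sqrt m}\int_\cF\varphi_*\ge(c\,c_0\eta)^m,\qquad
\Prob\big(\big|\|x\|^2+\sigma^2-1\big|>q\ \big|\ u\in\cF\big)\le0.01 .
\]
\end{lemma}

\emph{Revealing extra products.} We maintain subspaces $V\subset\R^n$ and $W\subset\R^m$, both initially zero.
\begin{itemize}
\item In a \emph{right step} the request is $Av$. We reveal it and add $v$ to $V$.
\item In a \emph{left step} the requested vector lies in $W+\R w$ for some unit $w\perp W$. We reveal $A^\top w$ and
also $A(A^\top w)$. We add $w$ to $W$ and $A^\top w$ to $V$.
\end{itemize}
The output is treated as one last right step. There are $2T+1$ steps, each increases $\dim V$ by at most one, and the
history determines all the answers that the algorithm needs. Between steps, $AP_V$ is known and
\begin{equation}\label{eq:inv}
A^\top W\subset V .
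\end{equation}
Write $D:=\Diag(u^2)$.

\begin{lemma}\label{lem:reg}
For sufficiently small $\sigma$, the following hold with probability at least $0.95$ given $u\in\cF$:
\begin{enumerate}
\item[R1)] $\big|\|x\|^2+\sigma^2-1\big|\le q$ and $\|\sigma\zeta\|\le1$;
\item[R2)] $\|A\|\le5\sqrt m$ and $\|A^\top(D-I)A\|\le Cc_0n$;
\item[R3)] $\|P_V^\perp A^\top w\|^2\ge n/2$ in every left step, where $V$ is the subspace before that step.
\end{enumerate}
\end{lemma}

Fix a step, and let $V,W$ be the subspaces before it. In a left step set $v=0$. In a right step let $w\perp W$ be any
unit vector determined by the history. Let $P$ project onto $V+\R v$, and define
\[
\xi:=u-AP_Vx,\qquad \varrho:=\|P_V^\perp x\|^2+\sigma^2,\qquad J:=n\|Px\|^2+(w^\top\xi)^2 .
\]
Call the history \emph{regular} if R3 held in all earlier left steps and R2 holds with $AP_V$ in place of $A$.
Let $\mathcal C$ be the event that the history is regular, $|\varrho-1|\le2q$, and $J\ge nq/5$.
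The next lemma is the main estimate.

\begin{lemma}\label{lem:step}
At every step, $\Prob(\mathcal C\mid u\in\cF)\le m^{3/2}(C\delta)^{T+1}e^{-nq/40}$.
\end{lemma}

\begin{proof}
By Fubini's theorem,
\begin{equation}\label{eq:fub}
\Prob(u\in\cF,\ \mathcal C)=\int_\cF\E\big[\mathbf 1_{\mathcal C}\,\varphi(u-Ax;\sigma^2I)\big]\,du .
\end{equation}
Inside the integral $u$ is a fixed parameter. The history is a function of $A$ and $|u|$, and is therefore independent
of $x$. Fix a regular history. By \eqref{eq:inv} and Gaussian conditioning, $A$ is conditionally distributed as
$AP_V+P_W^\perp\tilde GP_V^\perp$. Averaging over $\tilde G$ turns $\varphi(u-Ax;\sigma^2I)$ into
$\varphi(\xi;\sigma^2P_W+\varrho P_W^\perp)$, and does not affect $\mathbf 1_{\mathcal C}$.

On $\mathcal C$, round $\varrho$ up to a multiple $\lambda$ of $1/m$. The last density is at most
$(\lambda/\varrho)^{m/2}\le e$ times the density with $\lambda$ in place of $\varrho$. There are at most $m$ possible
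values of $\lambda$, all with $|\lambda-1|\le3q$. Since $\lambda\le2$,
\[
\mathbf 1_{\mathcal C}\le e^{-nq/40}\exp\Big(\frac{n\|Px\|^2}4+\frac{(w^\top\xi)^2}{4\lambda}\Big).
\]
The exponential doubles the variance of $x$ on the range of $P$, and the variance of $\xi$ along $w$. Each doubled
direction contributes a normalizing factor $\sqrt2$, and there are at most $2T+2$ of them. After integration over $x$,
the conditional expectation in \eqref{eq:fub} is thus at most
\begin{equation}\label{eq:sum}
e^{1-nq/40}\,2^{T+1}\sum_\lambda\varphi(u;\Sigma_\lambda),\qquad
\Sigma_\lambda:=\sigma^2P_W+\lambda P_W^\perp+KK^\top .
\end{equation}
Here $K:=[\sqrt{2/n}\,AQ,\ \sqrt\lambda\,w]$, where the columns of $Q$ are an orthonormal basis of $V$.
The matrix $K$ has $j\le2T+1$ columns.

Let $w_1,\dots,w_r$ be the earlier left vectors. By \eqref{eq:inv}, the block of $\Sigma_\lambda$ on $W$ dominates
$2/n$ times the Gram matrix of $A^\top w_1,\dots,A^\top w_r$. By R3, each of these vectors has squared distance at
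least $n/2$ from the span of its predecessors. The block therefore has determinant at least one. Its Schur complement
dominates $\lambda I$, so
\[
\det\Sigma_\lambda\ge\lambda^{m-r}\ge2^{-T}\lambda^m,
\]
uniformly in $\sigma$. Moreover, $\Sigma_\lambda\preceq\lambda I+KK^\top$. Since $\|K\|^2\le C\delta$, the larger
matrix has determinant at most $(C\delta)^j\lambda^m$. Consequently,
\begin{equation}\label{eq:smooth}
\varphi(u;\Sigma_\lambda)\le(C\delta)^{T+1}\varphi(u;\lambda I+KK^\top)
=(C\delta)^{T+1}\,\E_{y\sim\cN(0,I_j)}\,\varphi(u-Ky;\lambda I).
\end{equation}

Now average over the $2^m$ sign patterns of $u$. This changes neither the history, nor $D$, nor membership in $\cF$.
By $\cosh t\le e^{t^2/2}$, the average of the last expectation is at most
\begin{equation}\label{eq:cosh}
\varphi(u;\lambda I)\ \E_y\exp\Big(\frac{y^\top K^\top(D-\lambda I)Ky}{2\lambda^2}\Big).
\end{equation}
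We bound the blocks of $K^\top(D-\lambda I)K$ using regularity and $\|D-\lambda I\|\le4c_0\eta$.
The leading block has norm at most $(2/n)(Cc_0n+75qm)\le Cc_0$. The off-diagonal block has norm at most
$C\sqrt\delta\,c_0\eta=Cc_0$, and the last diagonal entry is at most $8c_0$ in absolute value.
We fix $c_0$ so small that the whole matrix has norm at most $\lambda^2/2$. Then \eqref{eq:cosh} is at most
$2^{j/2}\varphi_*(u)$.

Combining \eqref{eq:fub}--\eqref{eq:cosh} gives
$\Prob(u\in\cF,\mathcal C)\le m(C\delta)^{T+1}e^{-nq/40}\int_\cF\varphi_*$. Lemma~\ref{lem:flat} finishes the proof.
\end{proof}

Suppose now that R1--R3 hold and that $\|P_Vx\|^2$ first exceeds $q$ during some step. The history before that step is
regular, and $|\varrho-1|\le2q$. If it is a right step, then $J>nq$. If it is a left step, then
\[
nq<n\|P_Vx\|^2+\frac{n\,(w^\top AP_V^\perp x)^2}{\|P_V^\perp A^\top w\|^2}
\le n\|P_Vx\|^2+2(|w^\top\xi|+1)^2\le4J+4 .
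\]
Since $nq\ge20$, the event $\mathcal C$ occurs in both cases.

We have $nq=c_0n^2/m$, whereas $\log m$ and $(T+1)\log(C\delta)$ are at most $Cc_1n^2/m$. For small $c_1$, the bounds
of Lemma~\ref{lem:step} therefore sum to at most $0.05$ over all steps. So with conditional probability at least $0.9$,
R1 holds and the final subspace $V$ satisfies $\|P_Vx\|^2\le q$. This subspace contains $z$, and hence
$\dist^2(z,x)\ge\|x\|^2-q\ge0.81\|x\|^2$. This proves \eqref{eq:goal}. \qed

\subsection{An error bound that fails with probability at most $(Cn/m)^{m/2}$}

We turn to Theorem~\ref{thm:up}. From now on $\delta$ exceeds a large absolute constant, $x\ne0$ is fixed, and $u=Ax$.
We begin with conditioning estimates weak enough to hold with the required probability.

\begin{lemma}\label{lem:basic}
With probability at least $1-(C\eta)^m$,
\begin{equation}\label{eq:basic}
\|A\|\le\delta\sqrt m,\qquad \sum_{i\in R}|a_i^\top z|\ge\frac{m\|z\|}\delta\quad
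\text{for all }z\in\R^n\text{ and all }R\text{ with }|R|\ge m/2 .
\end{equation}
On this event, $\|Az\|\ge\sqrt m\|z\|/\delta$ for all $z$, and $\psi_i\ge\|x\|/\delta$ for all $i\in\cS$.
\end{lemma}

The next lemma is deterministic. It is the source of the scale $\eta=\sqrt{n/m}$ in the upper bound.

\begin{lemma}\label{lem:cover}
For every subspace of $\R^m$ of dimension at most $n$, there is a set of at most $C^m$ nonnegative vectors with the
following property. If $Z\succeq0$ has range in the subspace and $\tr Z\le m$, then $\diag Z$ is within
$\ell_1$-distance $C\eta m$ of the set.
\end{lemma}

For $X\succeq0$ with $AXA^\top\neq0$, let
\[
\theta(X):=1-\frac{u^\top AXA^\top u}{\|u\|^2\tr(AXA^\top)}
\]
be the share of the trace of $AXA^\top$ that lies orthogonal to $u$.

\begin{proposition}\label{prop:sharp}
With probability at least $1-(C\eta)^m$, the estimates \eqref{eq:basic} hold and
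\begin{equation}\label{eq:sharp}
\theta(X)\le\delta^2\,\|p(X)-\bar p\|_1\qquad\text{for all nonzero }X\succeq0 .
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: the form of a violation.} Assume \eqref{eq:basic}, and suppose that $X$ violates \eqref{eq:sharp}.
Then $\theta=\theta(X)>0$. Scale $X$ so that $\tr(AXA^\top)=\|u\|^2$, and put $L:=\operatorname{range}(A)\cap u^\perp$.
Decomposing along $\R u\oplus L$ gives
\[
AXA^\top=(1-\theta)uu^\top+\theta(uh^\top+hu^\top+Z),
\]
where
\begin{equation}\label{eq:bad}
h\in L,\quad Z\succeq0,\quad\operatorname{range}Z\subset L,\quad\tr Z=\|u\|^2,\quad
\|\diag Z+2u\circ h-u^2\|_1\le\delta^{-2}\|u\|^2 .
\end{equation}
In particular, $\|u\circ h\|_1\le\frac32\|u\|^2$. On the other hand, Lemma~\ref{lem:basic} gives
$|u_i|\ge\|u\|/(\delta^2\sqrt m)$ on $\cS$, and $\sum_{i\in\cS}|h_i|\ge\sqrt m\|h\|/\delta^2$. Hence
\begin{equation}\label{eq:hbound}
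\|h\|\le2\delta^4\|u\| .
\end{equation}
Call $(u,L)$ \emph{bad} if some $h,Z$ satisfy \eqref{eq:bad} and \eqref{eq:hbound}. It remains to bound the
probability of a bad pair.

\emph{Step 2: fixing the subspace.} Badness does not depend on $\|u\|$. The law of $(u/\|u\|,L)$ is invariant under
the orthogonal group, which acts transitively on such pairs. We may therefore fix an $(n-1)$-dimensional subspace $L$
and take $u=P_L^\perp y$ with $y\sim\cN(0,I_m)$. The event $\|y\|^2\le2m$ has probability at least $1/2$ and is
independent of $u/\|u\|$. Since the density of $y$ is below one, it suffices to show that the bad $y$ with
$\|y\|^2\le2m$ have volume at most $(C\eta)^m$.

Take such a $y$, and set $h':=h+P_Ly$ and $r_i:=\sqrt{Z_{ii}}$. Then $y-h'=u-h$, so \eqref{eq:bad} gives
$\sum_i|(y_i-h_i')^2-h_i^2-r_i^2|\le2m/\delta^2$. By $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ and Cauchy--Schwarz,
\[
\sum_i\Big||y_i-h_i'|-\sqrt{h_i^2+r_i^2}\Big|\le\sqrt2\,m/\delta .
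\]
Both $h$ and $h'$ lie in the ball of radius $5\delta^4\sqrt m$ in $L$. Replace them by points $\hat h,\hat h'$ of a
fixed net of mesh $\sqrt m/\delta$. There are at most $(11\delta^5)^{2n}\le C^m$ such pairs, and
\begin{equation}\label{eq:net}
\sum_i\Big||y_i-\hat h_i'|-\sqrt{\hat h_i^2+r_i^2}\Big|\le4\eta^2m .
\end{equation}

\emph{Step 3: covering each coordinate at its own scale.} Let $I:=\{i:r_i>\eta\}$. For $i\in I$, let $d_i$ be the
integer power of two with $d_i/2<r_i\le d_i$. For $i\notin I$, let $d_i=1$. Then $d_i\ge\eta$ and
$\sum_id_i^2\le9m$.

Let $\tilde Z$ have entries $Z_{ij}/(d_id_j)$ on $I\times I$ and zeros elsewhere. It is positive semidefinite, and
$\tilde Z_{ii}\in(1/4,1]$ for $i\in I$. Its range lies in a subspace of dimension at most $n$ that depends only on
$L,I,d$. Given $I$ and $d$, Lemma~\ref{lem:cover} provides one of at most $C^m$ vectors $b\ge0$ with
$\|\diag\tilde Z-b\|_1\le C\eta m$.

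Put $\hat r_i=d_i\sqrt{b_i}$ on $I$ and $\hat r_i=0$ elsewhere. Then $|r_i-\hat r_i|/d_i$ is at most
$2|\tilde Z_{ii}-b_i|$ on $I$, and at most $\eta$ elsewhere. Together with \eqref{eq:net} and $d_i\ge\eta$, this gives
\begin{equation}\label{eq:tube}
\sum_i\frac1{d_i}\Big||y_i-\hat h_i'|-\sqrt{\hat h_i^2+\hat r_i^2}\Big|\le C\eta m .
\end{equation}

\emph{Step 4: summing volumes.} Fix $\hat h,\hat h',I,d,b$. The set \eqref{eq:tube} is covered by $2^m$ weighted
$\ell_1$-balls, one for each sign pattern of $y-\hat h'$. Its volume is at most
\[
2^m\,\frac{(2C\eta m)^m}{m!}\prod_id_i\le(C\eta)^m\prod_id_i .
\]
For each $d$ there are at most $C^m$ choices of $\hat h,\hat h',I,b$. Finally,
\[
\sum_{d:\ \|d\|^2\le9m}\ \prod_id_i\le e^{9m}\Big(\sum_{j\in\mathbb Z}2^je^{-4^j}\Big)^m\le C^m .
\]
The total volume is therefore at most $(C\eta)^m$.
\end{proof}

\subsection{Exact recovery: proof of Theorem~\ref{thm:up}}

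Fix $A$ satisfying \eqref{eq:basic} and \eqref{eq:sharp}. If $X\succeq0$ and $\diag(AXA^\top)=\psi^2$, then
$\theta(X)=0$. Hence $AXA^\top=uu^\top$, and $X=xx^\top$ because $A$ is injective. This proves i).
In the proof of ii), all probabilities refer to the seed.

\emph{The reweighting rounds.} Put $B_t=M_{t+1}-M_t$ and $X_t=e^{\mu M_t}/\tr e^{\mu M_t}$. We have $\|B_t\|\le1$, so
$e^{\mu B_t}\preceq I+\mu B_t+\mu^2I$. The Golden--Thompson inequality $\tr e^{M+B}\le\tr(e^Me^B)$ then gives
\[
\tr e^{\mu M_{t+1}}\le\tr e^{\mu M_t}\cdot\exp\big(\mu\tr(B_tX_t)+\mu^2\big).
\]
The centering of the weights ensures $x^\top M_{N+1}x=0$, so $\tr e^{\mu M_{N+1}}\ge1$. As $\tr e^{\mu M_1}=n$,
\begin{equation}\label{eq:regret}
-\frac1N\sum_{t=1}^N\tr(B_tX_t)\le\mu+\frac{\log n}{\mu N}\le2\mu .
\end{equation}
By Lemma~\ref{lem:basic}, $\alpha_t:=\tr(AX_tA^\top)/(2\delta^2m)$ lies in $[1/(2\delta^4),1/2]$. The choice of $s^t$
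therefore gives
\begin{equation}\label{eq:gain}
-\tr(B_tX_t)=\alpha_t\langle s^t,\bar p-p(X_t)\rangle
\ge\frac{\|p(X_t)-\bar p\|_1}{2\delta^4}-\|\hat p^t-p(X_t)\|_1 .
\end{equation}

To bound the last term, note that $\|b/\|b\|_1-p\|_1\le2\|b-p\|_1$ for every probability vector $p$ and nonzero
$b\ge0$. The eigenvalues of $\mu M_t/2$ are at most $\ell/20$ in absolute value. On this interval the Taylor polynomial
has relative error at most $e^{\ell/10}(e/20)^\ell\le e^{-\ell}\le\mu$. Thus $E_t^2$ lies between
$(1\pm3\mu)e^{\mu M_t}$ in the semidefinite order, and $\|p(E_t^2)-p(X_t)\|_1\le6\mu$.

Given the past, each coordinate of $k^{-1}\sum_l(AE_t\xi_l)^2$ has standard deviation $\sqrt{2/k}$ times its mean.
Hence $\E\|\hat p^t-p(E_t^2)\|_1\le3\mu$. With \eqref{eq:regret} and \eqref{eq:gain}, we obtain
$\E\|p(E_\tau^2)-\bar p\|_1\le22\delta^4\mu+6\mu$. By \eqref{eq:sharp}, the variable $\theta:=\theta(E_\tau^2)$
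satisfies
\[
\E\theta\le28\delta^6\mu=28\delta^{-13}.
\]

\emph{The initial point.} Given $E_\tau$, consider $AE_\tau\xi/\sqrt{\tr(AE_\tau^2A^\top)}$. Its component along $u$ is
$\cN(0,1-\theta)$, and its orthogonal component has mean squared norm $\theta$. The first is below $1/20$ in absolute
value with probability at most $0.06+2\E\theta$. The second has norm above $1/(120\delta^6)$ with probability at most
$C/\delta$. The distance $\dist$ between two unit vectors is at most $\sqrt2$ times the sine of their angle.
So with probability at least $0.9$ we have $\dist(Az^0,u)\le\|u\|/(4\delta^6)$. By Lemma~\ref{lem:basic}, this implies
$\dist(z^0,x)\le\|x\|/(4\delta^4)$.

\emph{Local contraction.} Replacing $x$ by $-x$ if needed, suppose that $h=z-x$ obeys $\|h\|\le\|x\|/(4\delta^4)$.
Let $F:=\sum_{i\in\cS}|a_i^\top h|\ge m\|h\|/\delta$. An index $i\in\cS$ with $|a_i^\top h|<\psi_i$ contributes exactly
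$|a_i^\top h|$ to both $f(z)$ and $\langle g(z),h\rangle$. Any other index contributes at most $|a_i^\top h|$ in
absolute value to each, and these indices satisfy
\[
\sum_{i\in\cS:\ |a_i^\top h|\ge\psi_i}|a_i^\top h|\le\frac{\|Ah\|^2}{\min_{i\in\cS}\psi_i}
\le\frac{\delta^3m\|h\|^2}{\|x\|}\le\frac F4 .
\]
Hence $F/2\le f(z)\le F$ and $\langle g(z),h\rangle\ge f(z)/2$. Since $\|g(z)\|\le\delta m$, the next error $h^+$
satisfies
\[
\|h^+\|^2\le\|h\|^2-\frac{f(z)^2}{4\delta^2m^2}\le\Big(1-\frac1{16\delta^4}\Big)\|h\|^2 .
\]
The prescribed number of iterations thus reaches accuracy $\epsilon$.

\emph{Cost.} Applying $M_t$ to a vector takes two products and $O(m)$ operations, and so does one refinement step.
The first stage uses $O(Nk\ell)=O(\delta^{95}\log^2n)$ products. \qed

\section{Conclusions}

For real Gaussian systems and the budgets in Corollary~\ref{cor}, matrix--vector methods can solve all but a fraction
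$(n/m)^{m/2}e^{O(m)}$ of the systems, and no choice of weights or iterations improves on this by more than
$e^{O(m)}$. Nearly equal amplitudes already account for a fraction of that size.

The additive constant in the exponent remains open. In particular, Theorem~\ref{thm:up} says nothing at $m=2n-1$,
where only our lower bound applies. The power of $\delta$ in the cost of Algorithm~\ref{alg} is far from practical.
Finally, Theorem~\ref{thm:low} restricts access to $A$, and makes no claim about algorithms that read it entry by entry.

\appendix

\subsection{Proof of Lemma~\ref{lem:flat}}

Given $x$, we have $u\sim\cN(0,sI)$ with $s=\|x\|^2+\sigma^2$. For $u\in\cF$, the maximum defining $\varphi_*(u)$ is
attained at $s_*=\|u\|^2/m$, and $|s_*-1|\le\min(m^{-1/2},q/2)$. Moreover,
\[
\frac{\varphi(u;sI)}{\varphi_*(u)}=\exp\Big(-\frac m2\Big[\frac{s_*}s-1-\log\frac{s_*}s\Big]\Big).
\]
This ratio is at least $c$ when $|s-1|\le m^{-1/2}$. That event has probability at least $c/\sqrt m$, because the
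density of $\|x\|^2\sim\chi_n^2/n$ is at least $c\sqrt n$ within $2/\sqrt n$ of one. This proves the first inequality.

When $|s-1|>q$, the ratio is at most $e^{-cmq^2}$. The conditional probability in the lemma is therefore at most
$C\sqrt m\,e^{-cc_0^2n^2/m}$, which is below $0.01$ for small $c_1$.

Finally, substitute $t_i=u_i^2-1$. By Chebyshev's inequality, at least two thirds of the cube
$[-c_0\eta,c_0\eta]^m$ satisfies $|\sum_it_i|\le c_0\eta\sqrt m=c_0\sqrt n$. Counting signs and using $|u_i|\le\sqrt2$,
the volume of $\cF$ is at least $\frac23(\sqrt2c_0\eta)^m$. On $\cF$ we have $\varphi_*\ge(4\pi e)^{-m/2}$, which gives
the remaining inequality. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}

Lemma~\ref{lem:flat} bounds $\Prob(u\in\cF)$ below uniformly in $\sigma$, while $\Prob(\|\sigma\zeta\|>1)\to0$ as
$\sigma\to0$. So R1 has conditional probability at least $0.98$ for small $\sigma$.

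Condition on $x$, $\zeta$, and $Ax$ such that $u\in\cF$ and R1 holds. Then
$A=b\hat x^\top+G(I-\hat x\hat x^\top)$, where $\hat x=x/\|x\|$, $b=A\hat x$, and $G$ is standard Gaussian.
We have $\|b\|\le2\sqrt m$. Put $\Delta=D-I$, so that $\|\Delta\|\le c_0\eta$ and $|\tr\Delta|\le c_0\sqrt n$.
Since $u^\top\Delta u=\tr\Delta+\tr\Delta^2$ and $\|u-Ax\|\le1$, we get $|b^\top\Delta b|\le Cc_0n$.
With probability at least $1-Ce^{-cn}$,
\[
\|G\|\le3\sqrt m,\qquad\|G^\top\Delta b\|\le2\sqrt n\,\|\Delta b\|\le4c_0n,\qquad
\|G^\top\Delta G-(\tr\Delta)I\|\le C\|\Delta\|\sqrt{mn}\le Cc_0n .
\]
The last estimate is Bernstein's inequality for $\sum_i\Delta_{ii}((Gv)_i^2-1)$, with a union bound over $v$ in a
$1/4$-net of the sphere. These bounds imply R2.

For R3, regard $Ax$ as an initial product. By Gaussian conditioning, in each left step the projection of $A^\top w$
onto $(V+\R x)^\perp$ is standard Gaussian in at least $0.9n$ dimensions. Its squared norm is below $n/2$ with
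probability at most $e^{-cn}$. A union bound over the steps completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:basic}}

The bound on $\|A\|$ fails with probability at most $e^{-(\delta-2)^2m/2}\le\eta^m$. Suppose it holds. Let
$d=\lceil m/2\rceil$, and take a net of the unit sphere of mesh $\delta^{-2}$, with at most $(3\delta^2)^n\le C^m$
points. If the second estimate in \eqref{eq:basic} fails, then $\sum_{i\in R}|a_i^\top z|\le2m/\delta$ for some net
point $z$ and some $R$ of size $d$. For fixed $z$ and $R$, the probability of this is at most the volume of the
corresponding $\ell_1$-ball, namely $(4m/\delta)^d/d!\le(8e/\delta)^{m/2}$. A union bound proves \eqref{eq:basic}.

The lower bound on $\|Az\|$ follows by Cauchy--Schwarz. For the last claim, apply \eqref{eq:basic} to $x$ with $R$
indexing the $d$ smallest amplitudes. The largest of them is at least $\|x\|/\delta$, and it does not exceed any
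amplitude indexed by $\cS$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}

Let the columns of $Q$ be an orthonormal basis of the subspace, and let $q_i^\top$ be the rows of $Q$. Write
$Z=QHQ^\top$ and draw $\xi\sim\cN(0,H/\delta)$, so that $\E\|\xi\|^2\le n$.

Given $\xi$, round its coordinates independently to integers $\hat\xi_j$ with mean $\xi_j$, variance exactly one, and
$|\hat\xi_j-\xi_j|\le2$. To do so, round without bias to an adjacent integer, and then add an independent symmetric
$\{-1,0,1\}$-valued variable that supplies the missing variance. The variables $Y_i:=\delta(q_i^\top\hat\xi)^2$ satisfy
\[
\E Y_i=Z_{ii}+\delta\|q_i\|^2,\qquad\sum_i\E Y_i\le2m,\qquad\E Y_i^2\le C(\E Y_i)^2 .
\]
The last bound holds because $q_i^\top\xi$ is Gaussian and $\E(q_i^\top(\hat\xi-\xi))^4\le C\|q_i\|^4$.

Take $k=\lceil\delta\rceil$ independent copies $\hat\xi^1,\dots,\hat\xi^k$, and let $\bar Y_i$ be the corresponding
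averages. Then $\E\sum_i|\bar Y_i-\E Y_i|\le C\eta m$ and $\E\sum_l\|\hat\xi^l\|^2\le2nk$. By Markov's inequality,
some realization satisfies both
\[
\sum_i\big|\bar Y_i-\delta\|q_i\|^2-Z_{ii}\big|\le3C\eta m\qquad\text{and}\qquad\sum_l\|\hat\xi^l\|^2\le6nk .
\]
The vector with entries $\max(0,\bar Y_i-\delta\|q_i\|^2)$ approximates $\diag Z$ at least as well, and it depends only
on $Q$ and the integer array $(\hat\xi^l)$. Since $nk\le2m$, the number of possible arrays is at most
$e^{6nk}(\sum_{j\in\mathbb Z}e^{-j^2})^{nk}\le C^m$. \qed

\begin{thebibliography}{99}
\bibitem{ahss} A. Andoni, D. Hsu, K. Shi, and X. Sun, ``Correspondence retrieval,'' in \emph{Proc. COLT}, 2017.
\bibitem{ak} S. Arora and S. Kale, ``A combinatorial, primal-dual approach to semidefinite programs,'' in \emph{Proc. STOC}, 2007.
\bibitem{bce} R. Balan, P. Casazza, and D. Edidin, ``On signal reconstruction without phase,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 20, 2006.
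\bibitem{bm} M. Bayati and A. Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{cl} E. J. Cand\`es and X. Li, ``Solving quadratic equations via PhaseLift when there are about as many equations as unknowns,'' \emph{Found. Comput. Math.}, vol. 14, 2014.
\bibitem{csv} E. J. Cand\`es, T. Strohmer, and V. Voroninski, ``PhaseLift: Exact and stable signal recovery from magnitude measurements via convex programming,'' \emph{Comm. Pure Appl. Math.}, vol. 66, 2013.
\bibitem{cmw} M. Celentano, A. Montanari, and Y. Wu, ``The estimation error of general first order methods,'' in \emph{Proc. COLT}, 2020.
\bibitem{twf} Y. Chen and E. J. Cand\`es, ``Solving random quadratic systems of equations is nearly as easy as solving linear systems,'' \emph{Comm. Pure Appl. Math.}, vol. 70, 2017.
\bibitem{csx} Y. Chen, Y. Shen, and X. Xu, ``Approximate message passing with random initialization for phase retrieval,'' arXiv:2608.01654, 2026.
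\bibitem{ddw} D. Davis, M. D\'iaz, and K. Wang, ``Clustering a mixture of Gaussians with unknown covariance,'' arXiv:2110.01602, 2021.
\bibitem{ddp} D. Davis, D. Drusvyatskiy, and C. Paquette, ``The nonsmooth landscape of phase retrieval,'' \emph{IMA J. Numer. Anal.}, vol. 40, 2020.
\bibitem{dh} L. Demanet and P. Hand, ``Stable optimizationless recovery from phaseless linear measurements,'' \emph{J. Fourier Anal. Appl.}, vol. 20, 2014.
\bibitem{mw} C. Mao and A. S. Wein, ``Optimal spectral recovery of a planted vector in a subspace,'' arXiv:2105.15081, 2021.
\bibitem{mm} M. Mondelli and A. Montanari, ``Fundamental limits of weak recovery with applications to phase retrieval,'' \emph{Found. Comput. Math.}, vol. 19, 2019.
\bibitem{pisier} G. Pisier, ``Remarques sur un r\'esultat non publi\'e de B. Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{ser} M. Simchowitz, A. El Alaoui, and B. Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{Proc. STOC}, 2018.
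\bibitem{szb} M. J. Song, I. Zadik, and J. Bruna, ``On the cryptographic hardness of learning single periodic neurons,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{ver} R. Vershynin, ``Introduction to the non-asymptotic analysis of random matrices,'' arXiv:1011.3027, 2010.
\bibitem{taf} G. Wang, G. B. Giannakis, and Y. C. Eldar, ``Solving systems of random quadratic equations via truncated amplitude flow,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, 2018.
\bibitem{raf} G. Wang, G. B. Giannakis, Y. Saad, and J. Chen, ``Solving almost all systems of random quadratic equations,'' arXiv:1705.10407, 2017.
\end{thebibliography}
\end{document}
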